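# Hedged e-backtesting: Expected Shortfall is easier to backtest than Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banks hold capital according to the Expected Shortfall (ES) but are backtested on the Value-at-Risk (VaR), because ES is regarded as harder to verify. We show that for model-free backtests this ranking is reversed once the regulator sees each loss accrue in $n$ steps and has a bound on expected gains. The e-statistic for ES is a call option on the loss. By delta-hedging it, we obtain an anytime-valid backtest whose level needs no model for volatility, jumps or tails. Under-reporting by a fraction $\delta$ that dominates the allowance for expected gains is detected in order $1/\delta+(\eta^2+1/n)/\delta^2$ periods, where $\eta$ measures unpredictable volatility. Up to an iterated logarithm, this is the minimax rate. For VaR the path is of no use: counting exceedances remains most powerful, and order $1/\delta^2$ periods are needed. In the Gaussian benchmark we find the sharp constants and determine which distortion risk measures have the fast rate $1/\delta$. Every Lipschitz convex risk measure has it, and no robust distortion risk measure does.

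## 1 Introduction

A regulator who sets capital by a bank's own risk forecasts needs to discover quickly when they are too low. Under the Basel rules, market risk capital is based on ES, while the backtests count VaR exceedances (BCBS, 2019). This reflects a widely held view. ES is not elicitable (Gneiting, 2011) and is sensitive to rare large losses (Cont et al., 2010), so it should be the harder quantity to verify.

Wang, Wang and Ziegel (2026), henceforth WWZ, gave the first model-free, finite-sample backtest of ES. They proved that their e-statistic is essentially the only useful function of the realized loss, and they identified power as the main limitation of the approach. That limitation is inherent in the data used. From the losses alone, any test needs order $\delta^{-2}$ periods to detect under-reporting of size $\delta$.

A regulator can usually see more. A ten-day loss is a sum of daily losses, and a daily loss is a sum of intraday losses. Over such horizons, expected gains are also small compared with risk. We determine what this information is worth. As Table 1 shows, the answer depends on the risk measure, and the sensitivity of ES to rare large losses turns out to be an advantage.

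**Table 1:** Optimal order of the number of periods needed to detect under-reporting by a fraction $\delta$

| Information used | VaR | ES |
|---|---|---|
| Total loss only, as in WWZ | $\delta^{-2}$ | $\delta^{-2}$ |
| $n$ increments, no bound on expected gains | $\delta^{-2}$ | $\delta^{-2}$ |
| $n$ increments, expected gains small relative to $\delta$ | $\delta^{-2}$ | $\delta^{-1}+(\eta^2+n^{-1})\delta^{-2}$ |

*Notes:* Iterated logarithms are omitted. The parameter $\eta$ is defined in Assumption 1.

The paper makes four contributions. First, in Section 3 we construct a hedged e-statistic that uses only the usual ES and VaR forecasts (Theorem 1). Second, in Section 4 we bound its detection time against arbitrary under-reporting strategies, and we show that no backtest has a better rate (Theorems 2 and 3). Third, we prove that VaR backtests gain nothing from the same information (Theorem 4). Fourth, in Section 5 we obtain sharp constants and characterize the distortion risk measures with the fast rate (Theorems 5 and 6). Section 6 gives numerical values. Apart from the short proofs in Section 3, all proofs are in the Appendix.

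### 1.1 Related literature

Backtests of ES include those of Acerbi and Szekely (2014), Du and Escanciano (2017) and Nolde and Ziegel (2017). Acerbi and Szekely (2019) observed that a test based on the formula of Rockafellar and Uryasev (2002) errs on the prudent side when VaR is misreported. Building on WWZ, Oestmann and Dickhaus (2026) study sample sizes, and Wang and Yu (2026) dispense with VaR forecasts under time-series models. Coelho (2026) shows that exceedances are the effective sample size when tail forecasts are compared. All these methods use one outcome per forecast.

Kerkhof and Melenberg (2004) already found that ES tests based on distributional forecasts can be more powerful than VaR tests, with both operating at the usual rate. High-frequency data have served to evaluate volatility forecasts since Andersen and Bollerslev (1998). Dimitriadis and Halbleib (2022) and Gatta et al. (2025) use them to estimate tail risk under scaling or distributional assumptions. We know of no earlier separation between the rates for ES and VaR.

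Our tools have a long history. Delta hedges serve as control variates in simulation (Clewlow and Carverhill, 1994). Hedged option gains were used to compare variance forecasts by Engle et al. (1993) and to measure risk premia by Bakshi and Kapadia (2003). Discrete hedging errors were studied by Bertsimas et al. (2000) and Gobet and Temam (2001), and the stop-loss hedge by Carr and Jarrow (1990). Testing by trading is the theme of Shafer and Vovk (2019), and mixing over bets is standard (Waudby-Smith and Ramdas, 2024). Our negative results use the rare outliers of Bahadur and Savage (1956).

## 2 The hedging procedure: An illustrative example

Let $G$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Fix $p\in(1/2,1)$, and write $q_p=\mathrm{VaR}_p(G)$ and $g_p=\mathrm{ES}_p(G)$. Suppose that the loss in each period is $L=X_1+\dots+X_n$ with iid $\mathrm N(0,1/n)$ increments. The bank reports the VaR $z=q_p$ and the ES $r=g_p-\delta$. The null hypothesis says that these forecasts are correct and that the increments are martingale differences.

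1. The forecasts price the call option $(L-z)_+$ at $(1-p)(r-z)$, which is too cheap by $(1-p)\delta$. The test of WWZ buys this option. Its payoff is noisy, so the best stake is of order $\delta$ and evidence grows at rate $\delta^2$.
2. Under the null, the regulator may subtract $\sum_i\Delta_iX_i$ at no cost, for any bounded predictable $\Delta_i$. The choice $\Delta_i=\mathbb P(L>z\mid X_1,\dots,X_{i-1})$ leaves a variance of at most $p(1-p)/(2n)$; see (A.3).
3. For large $n$ the profit is nearly certain. The stake can then be of order one, and evidence grows at rate $\delta$.

A model-free bet must keep its wealth non-negative on every path, including paths with enormous jumps. This is where ES and VaR differ. The function $(x-z)_+-\Delta x$ is bounded below for every $\Delta\in[0,1]$, so the call insures its own hedge. A VaR forecast prices a digital option, and $\mathbf 1_{\{x>z\}}-\Delta x$ is unbounded below for every $\Delta\ne0$.

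## 3 Hedged e-statistics

### 3.1 Setting

An *e-variable* for a hypothesis is a random variable $E\ge0$ whose mean is at most one under that hypothesis. Its *e-power* under a law $Q$ is $\mathbb E^Q[\log E]$. We write $\mathrm{VaR}_u$ for the lower $u$-quantile. For integrable $L$, Rockafellar and Uryasev (2002) showed that
$$\mathrm{ES}_p(L)=\min_{z\in\mathbb R}\Big\{z+\frac{\mathbb E(L-z)_+}{1-p}\Big\},\tag{1}$$
and that $z=\mathrm{VaR}_p(L)$ attains the minimum.

The loss in period $t$ is $L_t=\sum_{i=1}^nX_{t,i}$. The increments are adapted to a filtration $(\mathcal F_{t,i})$ with $\mathcal F_{t,0}=\mathcal F_{t-1,n}=:\mathcal F_{t-1}$, and they are integrable given $\mathcal F_{t-1}$. The bank reports $\mathcal F_{t-1}$-measurable forecasts $r_t>0$ and $z_t\in\mathbb R$. For an allowance $\mu\in[0,1]$ chosen by the regulator, we test
$$H_0:\quad r_t\ge \mathrm{ES}_p(L_t|\mathcal F_{t-1}),\quad z_t=\mathrm{VaR}_p(L_t|\mathcal F_{t-1}),\quad \mathbb E[X_{t,i}|\mathcal F_{t,i-1}]\ge-\frac{\mu r_t}{n}\quad\text{for all }t,i.\tag{2}$$
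The first two conditions are the hypothesis of WWZ. The third limits the rate of expected gains to a fraction $\mu$ of the reported ES per period.

**Remark 1.** For a daily Gaussian loss and $p=0.975$, an annual Sharpe ratio of one corresponds to $\mu\approx0.027$. The common convention of zero expected profit corresponds to $\mu=0$. The bound is an economic input, and a rejection concerns it jointly with the forecasts. Theorem 3 shows that some such bound is needed for any improvement in rate.

### 3.2 The hedged e-statistic

An ordinary delta hedge can accumulate large losses. The following rule stops it in time.

**Lemma 1** (Stopping rule). *Let $\ell:\mathbb R\to\mathbb R$ be convex with left derivative $\ell'$. Let $K,S_0,Y_i,\Delta_i$ be real numbers, and put $S_i=S_{i-1}+Y_i$ and*
$$A_i=\inf_{y}\{\ell(y)-\Delta_i(y-S_{i-1})\}-\sum_{j<i}\Delta_jY_j.$$
*Let $\nu$ be the first $i\le n$ with $A_i<K$, or $n+1$ if there is none. Set $\bar\Delta_i=\Delta_i$ for $i<\nu$ and $\bar\Delta_i=\ell'(S_{i-1})$ for $i\ge\nu$. Then*
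$$\ell(S_n)-\sum_{i=1}^n\bar\Delta_iY_i\ge\min\{K,\ell(S_0)\}.$$

*Proof.* Let $V_i=\ell(S_i)-\sum_{j\le i}\bar\Delta_jY_j$. For $1\le i<\nu$, taking $y=S_i$ gives $V_i\ge A_i\ge K$. For $i\ge\nu$, convexity gives $V_i\ge V_{i-1}$. ∎

If $(\Delta_i)$ is predictable, then so are $(\bar\Delta_i)$ and the events $\{\nu\le i\}$. For $\ell(x)=(x-z)_+$ and $\Delta_i\in[0,1]$, the infimum in $A_i$ equals $\Delta_i(S_{i-1}-z)$.

Fix a period and omit the index $t$. The forecasts imply an option price and a volatility,
$$v=(1-p)(r-z),\qquad s=(1+\mu)r/g_p.$$
Put $Y_i=X_i+\mu r/n$, $S_0=-\mu r$ and $S_i=S_{i-1}+Y_i$, so that $S_n=L$. Let $\tau_i=1-i/(n+1)$.

**Definition 1** (Hedged e-statistic). Apply Lemma 1 with $\ell(x)=(x-z)_+$, $K=v-s/2$ and
$$\Delta_i=\Phi\Big(\frac{S_{i-1}-z}{s\sqrt{\tau_{i-1}}}\Big).$$
The *hedged e-statistic* is
$$E^{\mathrm H}=1+\frac{2W}{s},\qquad W=(L-z)_+-v-\sum_{i=1}^n\bar\Delta_iY_i.$$

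We also use the unhedged statistic $E^{\mathrm U}=1+((L-z)_+-v)/(r+|z|)$. For $z<r$, it is a convex combination of $1$ and the e-statistic $(L-z)_+/v$ of WWZ. The backtest rejects when
$$M_T=\sum_{j=1}^\infty\frac1{2j(j+1)}\Big\{\prod_{t\le T}\big(1-2^{-j}+2^{-j}E^{\mathrm H}_t\big)+\prod_{t\le T}\big(1-2^{-j}+2^{-j}E^{\mathrm U}_t\big)\Big\}\tag{3}$$
reaches $1/\alpha$. The only parameters of $M$ are $p$, $n$ and $\mu$.

**Theorem 1** (Validity). *Both $E^{\mathrm H}_t$ and $E^{\mathrm U}_t$ are non-negative on every path. Under $H_0$, the process $M$ is a supermartingale with $M_0=1$, and $\mathbb P(\sup_TM_T\ge1/\alpha)\le\alpha$.*

*Proof.* Since $\mathrm{ES}_p(S_0+sG)=r$, formula (1) gives
$$v\le\mathbb E(S_0+sG-z)_+\le(S_0-z)_++s/\sqrt{2\pi}.\tag{4}$$
Thus $\ell(S_0)\ge K$, and Lemma 1 yields $W\ge-s/2$. Also, $E^{\mathrm U}\ge0$ because $v\le r+|z|$.

Under $H_0$, formula (1) gives $\mathbb E[(L-z)_+|\mathcal F_{t-1}]\le v$. Each $\bar\Delta_i\in[0,1]$ is predictable and each $Y_i$ has non-negative conditional mean. Hence both statistics have conditional mean at most one. The inequality of Ville (1939) completes the proof. ∎

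## 4 Optimal detection times

### 4.1 Expected Shortfall

A uniform power guarantee requires some regularity of the losses. The next assumption plays no role in validity. In it, $\|\cdot\|_k$ is the $L^k$ norm conditional on $\mathcal F_{t-1}$, and $\kappa\ge3$ and $\eta\in[0,1]$ are constants.

**Assumption 1.** For each $t$ there are an $\mathcal F_{t-1}$-measurable $\sigma_t>0$ and adapted variables $U_{t,0},\dots,U_{t,n}$ such that, for all $i$:

(i) $\mathrm{ES}_p(L_t|\mathcal F_{t-1})\ge\sigma_t/\kappa$ and $|\mathbb E[X_{t,i}|\mathcal F_{t,i-1}]|\le\kappa\mu\sigma_t/n$;

(ii) $\|X_{t,i}\|_8\le\kappa\sigma_t/\sqrt n$ and $\|U_{t,i}\|_4\le\kappa\sigma_t^2/n$;

(iii) $\big\|\mathbb E[X_{t,i}^2+U_{t,i}-U_{t,i-1}|\mathcal F_{t,i-1}]-\sigma_t^2/n\big\|_2\le\eta\sigma_t^2/n$.

The level $\sigma_t$ may change arbitrarily between periods and is unknown to the regulator. With $U=0$, the parameter $\eta$ is the relative size of variance surprises within a period. The variables $U$ remove fluctuations that average out.

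**Example 1.** If the increments have conditional variance $\sigma_t^2/n$, then (iii) holds with $\eta=0$, whatever their shape and dependence. Suppose instead that the conditional variance is $\sigma_t^2f(\theta_{i-1})/n$, where $\theta$ is an irreducible finite Markov chain in the given filtration and $f$ has stationary mean one. Let $\Pi$ be its transition matrix, and solve $\hat f-\Pi\hat f=f-1$. Then $U_{t,i}=\sigma_t^2\hat f(\theta_i)/n$ again gives $\eta=0$.

We say that the bank *under-reports by $\delta\in(0,1)$* if $r_t\le(1-\delta)\mathrm{ES}_p(L_t|\mathcal F_{t-1})$ for all $t$. Its strategy is otherwise arbitrary. In particular, it may know the test and misreport $z_t$.

**Theorem 2** (Upper bound). *There are constants $C_0,C$, depending only on $p$ and $\kappa$, with the following property. Suppose that Assumption 1 holds and the bank under-reports by $\delta$. Put $w^2=\eta^2+1/n$ if $\delta\ge C_0\mu$, and $w=1$ otherwise. For $\alpha,\beta\in(0,1/2]$, we have $\mathbb P(M_T\ge1/\alpha)\ge1-\beta$ whenever*
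$$T\ge C\Big(\frac1\delta+\frac{w^2}{\delta^2}\Big)\log\frac{\log(3+w^2/\delta)}{\alpha\beta}.$$

The converse covers every test based on the increments and forecasts, including randomized and fixed-sample tests.

**Theorem 3** (Lower bound). *There are $c,\delta_0>0$, depending only on $p$, with the following property. Let $\delta\le\delta_0$ and $\alpha<1/4$. Suppose that a test of level $\alpha$ for $H_0$ rejects by time $T$ with probability at least $1/2$ whenever Assumption 1 holds and the bank under-reports by $\delta$. Then*
$$T\ge c\Big(\frac1\delta+\frac{w^2}{\delta^2}\Big)\log\frac1{4\alpha}$$
*with $w^2=\eta^2+1/n$. If $\delta\le\mu/2$, this also holds with $w=1$. The bounds remain true if the bank must disclose its entire model of the path.*

The two theorems differ in the iterated logarithm and in constants, including the constant in the threshold for $\delta/\mu$. Up to these factors, the smallest under-reporting detectable in $T$ periods is
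$$\min\Big\{\frac1{\sqrt T},\ \ \mu+\frac1T+\frac{\eta}{\sqrt T}+\frac1{\sqrt{nT}}\Big\}.\tag{5}$$

**Remark 2** (Long horizons). Take daily increments, an $n$-day horizon and $\mu=\eta=0$. Detection requires order $nT=n/\delta+1/\delta^2$ days. For $\delta\le1/n$, the $n$-day ES therefore takes no longer to backtest, in order, than the one-day ES. The model-free test then matches the rate of a variance test that assumes iid Gaussian returns. By the next theorem, the $n$-day VaR requires order $n/\delta^2$ days.

### 4.2 Value-at-Risk

For VaR we grant the regulator the stronger assumption of zero drift:
$$H_0^{\mathrm{VaR}}:\quad r_t\ge\mathrm{VaR}_p(L_t|\mathcal F_{t-1}),\qquad \mathbb E[X_{t,i}|\mathcal F_{t,i-1}]=0\quad\text{for all }t,i.$$
Write $\mathrm{KL}$ for the Kullback–Leibler divergence, and $\mathrm{kl}(x,y)$ for the divergence between Bernoulli laws with means $x$ and $y$.

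**Theorem 4** (The path does not help). *Let the paths be iid across periods, with any law $Q$ on $\mathbb R^n$ that has a finite mean. Let $r_t=r$, where $p'=Q(L\le r)\in(0,p)$. For every $T$ and $\alpha$, the randomized binomial test on the number of exceedances is most powerful among all level-$\alpha$ tests of $H_0^{\mathrm{VaR}}$. The largest e-power in one period is $\mathrm{kl}(p',p)$.*

For a Gaussian loss under-reported by $\delta$, the quantity $\mathrm{kl}(p',p)$ is of order $\delta^2$, whatever the value of $n$.

## 5 Characterizing the risk measures with fast backtests

We now compare risk measures on the benchmark of Section 2. Let $Q_n$ be the law of $n$ iid $\mathrm N(0,1/n)$ increments. To remove any obstacle related to elicitability, we let the bank report a whole distribution $F$ with mean zero. Let $\mathcal P_n(F)$ be the set of laws of martingale difference sequences of length $n$ whose sum has law $F$. In this section, $\delta$ is an absolute amount.

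**Definition 2** (Guaranteed e-power). For a law-invariant risk measure $\rho$, put
$$I_n^\rho(\delta)=\inf_{F:\ \rho(F)\le\rho(\Phi)-\delta}\ \sup_E\ \mathbb E^{Q_n}[\log E],\qquad I^\rho(\delta)=\sup_nI^\rho_n(\delta).$$
Here $F$ has mean zero, $E$ ranges over the e-variables for $\mathcal P_n(F)$, and $\inf\varnothing=\infty$. We call $\rho$ *fast* if $\liminf_{\delta\downarrow0}I^\rho(\delta)/\delta>0$, and *slow* if $I^\rho(\delta)=O(\delta^2)$ as $\delta\downarrow0$.

Thus $I^\rho(\delta)$ is the rate at which evidence accumulates, with frequent observations, against the best-disguised under-report.

**Theorem 5** (Convex risk measures and sharp constants).

*(i) Let $\rho$ be law-invariant, monotone and convex on $L^1$ of an atomless space, with $|\rho(X)-\rho(X')|\le b\,\mathbb E|X-X'|$. Then $\rho$ is fast, and*
$$I^\rho(\delta)\ge\log\big(1+\sqrt{2\pi}\,\delta/b\big).$$

*(ii) As $\delta\downarrow0$,*
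$$I^{\mathrm{ES}_p}(\delta)\sim\sqrt{2\pi}\,(1-p)\,\delta,\qquad I^{\mathrm{VaR}_p}(\delta)=\mathrm{kl}\big(\Phi(q_p-\delta),p\big)\sim\frac{\varphi(q_p)^2}{2p(1-p)}\,\delta^2.$$

Part (i) covers ES, coherent expectiles and all spectral risk measures with a bounded spectrum. For ES, $b=1/(1-p)$, so part (ii) shows that the constant $\sqrt{2\pi}$ cannot be improved.

Next, consider a distortion risk measure
$$\rho_m(F)=\int\mathrm{VaR}_u(F)\,m(\mathrm du),$$
where $m$ is a probability measure on $(0,1)$. We assume that $m$ has a density $\gamma$ near the two endpoints, with
$$\gamma(u)=\gamma_0+O(u)\ \text{ as }u\downarrow0,\qquad\gamma(u)=\gamma_1+O(1-u)\ \text{ as }u\uparrow1.$$
Elsewhere $m$ is arbitrary.

**Theorem 6** (Dichotomy). *If $m$ has a density on $(0,1)$ with values in $[\gamma_0,\gamma_1]$, then $\rho_m$ is fast. Otherwise $\rho_m$ is slow.*

In words, the fast rate holds exactly when the most extreme losses receive the largest weight and the most extreme gains the smallest. No rate between $\delta$ and $\delta^2$ occurs.

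**Example 2.** If $\rho_m$ is coherent, then its density is increasing, so it is fast. If the support of $m$ avoids $0$ and $1$, which is the condition for qualitative robustness in Cont et al. (2010), then $\gamma_0=\gamma_1=0$ and $\rho_m$ is slow. ES itself becomes slow if an arbitrarily small part of the far tail is discarded, or if it is mixed with any positive amount of VaR.

## 6 Numerical illustration

Table 2 lists $\log(10)/I$, the time at which the expected log-evidence reaches $\log 10$. It compares $\mathrm{VaR}_{0.99}$ and $\mathrm{ES}_{0.975}$, which require almost the same capital for Gaussian losses.

**Table 2:** Number of periods in the Gaussian benchmark, to two significant digits

| Under-reporting | 20% | 10% | 5% | 2% |
|---|---|---|---|---|
| $\mathrm{VaR}_{0.99}$, optimal for every $n$ | 160 | 850 | 4,000 | 28,000 |
| $\mathrm{ES}_{0.975}$, guaranteed as $n\to\infty$ | 80 | 160 | 320 | 790 |

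*Notes:* The entries are computed from the formulas in Theorem 5. They describe the idealized case $\mu=\eta=0$.

## 7 Concluding remarks

An ES forecast limits the expected size of rare large losses, and a VaR forecast does not. For this reason a model-free tester can hedge a bet against ES but cannot hedge a bet against VaR. Sensitivity to the far tail, usually counted as a statistical weakness, is what makes fast backtests possible.

The gain has limits, which formula (5) describes. If volatility is largely unpredictable within a period, or if the allowance for expected gains exceeds the under-reporting, then no method improves on the classical rate. We have not optimized the constants or the eighth-moment condition in Theorem 2. The size of the gain for actual trading books remains an empirical question.

## Appendix: Omitted proofs

For a strike $z$, write $y=(x-z)/\sqrt\tau$ and
$$B(x,\tau)=\mathbb E(x+\sqrt\tau G-z)_+=(x-z)\Phi(y)+\sqrt\tau\varphi(y).$$
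Primes denote derivatives in $x$. Then $B'=\Phi(y)$ and $\Gamma:=B''=\varphi(y)/\sqrt\tau$. Moreover,
$$0\le B(x,\tau)-(x-z)_+\le B(x,\tau)-(x-z)B'(x,\tau)\le\sqrt{\tau/(2\pi)}.\tag{A.1}$$

### A.1 Proof of Theorem 2

We need two lemmas. The first bounds the hedging error by Lindeberg's method with a corrector.

**Lemma A.1.** *Let $h=1/(n+1)$, and let $Y_i,U_i$ be adapted. Put $\xi_i=Y_i^2-h+U_i-U_{i-1}$. Suppose that, for some $0\le\omega\le\kappa'$ and all $i$,*
$$|\mathbb E[Y_i|\mathcal F_{i-1}]|\le\kappa'h,\quad\|Y_i\|_8\le\kappa'\sqrt h,\quad\|U_i\|_4\le\kappa'h,\quad\|\mathbb E[\xi_i|\mathcal F_{i-1}]\|_2\le\omega h.$$
*For a constant $S_0$, let $S_i=S_{i-1}+Y_i$ and*
$$R_i=B(S_i,\tau_i)-B(S_0,1)-\sum_{j\le i}B'(S_{j-1},\tau_{j-1})Y_j.$$
*Then $\|\max_{i\le n}|R_i|\|_2\lesssim\omega+\sqrt h$, with a constant depending only on $\kappa'$.*

*Proof.* We may take $z=0$. Note that $\tau_i=(n+1-i)h\ge h$ and $\tau_i\ge\tau_{i-1}/2$.

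*Step 1: expansion.* Let $u$ be $B$ or $\Gamma$, so that $\partial_\tau u=u''/2$. Put
$$V_i=u(S_i,\tau_i)+\tfrac12u''(S_i,\tau_i)U_i,\qquad Z_i=|Y_i|+|U_i|^{1/2}+\sqrt h.$$
Then $\|Z_i\|_8\lesssim\sqrt h$. Let $m_i$ be the supremum of $|u''''|$ on $\mathbb R\times[\tau_i,\tau_{i-1}]$. Functions written without arguments are evaluated at $(S_{i-1},\tau_{i-1})$. Taylor's formula gives
$$u(S_i,\tau_i)=u+u'Y_i+\tfrac12u''(Y_i^2-h)+u'''\big(\tfrac16Y_i^3-\tfrac12hY_i\big)+O(m_iZ_i^4)$$
and $u''(S_i,\tau_i)=u''+u'''Y_i+O(m_iZ_i^2)$. Therefore
$$V_i-V_{i-1}=u'Y_i+\tfrac12u''\xi_i+\varepsilon_i,\qquad|\varepsilon_i|\lesssim|u'''|Z_i^3+m_iZ_i^4.\tag{A.2}$$

*Step 2: the path is rarely near the strike.* Take $u=\Gamma$, whose $k$th derivative is $O(\tau^{-(k+1)/2})$. By (A.2) and $h\le\tau_j$,
$$|\mathbb E[V_j-V_{j-1}]|\lesssim h\tau_j^{-1}+\omega h\tau_j^{-3/2}+h^{3/2}\tau_j^{-2}.$$
Also $\mathbb E|V_0|\lesssim1$ and $\mathbb E|\Gamma''(S_i,\tau_i)U_i|\lesssim\sqrt h/\tau_i$. Summing over $j\le i$ and multiplying by $\sqrt{\tau_i}$, we obtain
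$$d_i:=\mathbb E\varphi(S_i/\sqrt{\tau_i})\lesssim\sqrt{\tau_i}\log(2/\tau_i)+\omega+\sqrt{h/\tau_i}\lesssim\tau_i^{1/4}+\omega+\sqrt{h/\tau_i}.$$
Hence
$$\Sigma:=1+\sum_{i=0}^{n}\frac h{\tau_i}d_i^{1/8}\lesssim1+\sum_{l=1}^{n+1}\frac{(lh)^{1/32}+\omega^{1/8}+l^{-1/16}}l\lesssim1+\omega^{1/8}\log\frac1h.$$
If $\omega\le h^{1/4}$, then $\Sigma\lesssim1$. Otherwise $\sqrt h\,\Sigma\lesssim h^{1/4}<\omega$. In both cases, $\sqrt h\,\Sigma\lesssim\omega+\sqrt h$.

*Step 3: the hedging error.* Take $u=B$. Summing (A.2) gives
$$R_i=\tfrac12\sum_{j\le i}\Gamma(S_{j-1},\tau_{j-1})\xi_j+\sum_{j\le i}\varepsilon_j-\tfrac12\Gamma(S_i,\tau_i)U_i+\tfrac12\Gamma(S_0,1)U_0.$$
Since $\varphi^4\lesssim\varphi$ and $(\varphi')^8\lesssim\varphi$, we have
$$\|\Gamma(S_i,\tau_i)\|_4\lesssim\tau_i^{-1/2}d_i^{1/4},\qquad\|B'''(S_i,\tau_i)\|_8\lesssim\tau_i^{-1}d_i^{1/8}.$$
We bound the $L^2$ norm of the maximum over $i$ of each part of $R_i$.

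- The predictable part of the first sum contributes $\lesssim\omega h\sum_i\tau_i^{-1/2}\lesssim\omega$.
- By the inequalities of Doob and Hölder, and since $\|\xi_j\|_4\lesssim h$, its martingale part contributes $\lesssim(h^2\sum_i\tau_i^{-1}d_i^{1/2})^{1/2}\le\sqrt h\,\Sigma$.
- By the inequalities of Minkowski and Hölder, the second sum contributes $\lesssim\sum_i(h^{3/2}\tau_i^{-1}d_i^{1/8}+h^2\tau_i^{-3/2})\lesssim\sqrt h\,\Sigma$.
- Using fourth moments, the last two terms contribute $\lesssim(h^4\sum_i\tau_i^{-2})^{1/4}\lesssim\sqrt h$.

Together with Step 2, this proves the lemma. ∎

**Lemma A.2.** *Let $E\ge0$ satisfy $a:=\mathbb EE-1\ge d$ and $\mathbb E(E-1)^2\le A(w^2+a^2)$, where $0<d\le1\le A$. If*
$$0<\lambda\le\lambda^*:=\frac{d}{20A(d+w^2)},$$
*then $\mathbb E(1-\lambda+\lambda E)^{-1}\le1-\lambda d/2$.*

*Proof.* If $a>1$, replace $E$ by the smaller variable $\tilde E=2E/(1+a)$. It has mean $2$ and satisfies $\mathbb E(\tilde E-1)^2\le5A(w^2+1)$. We may thus assume that $d\le a\le1$ and $\mathbb E(E-1)^2\le5A(w^2+a)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the expectation is at most
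$$1-\lambda a+10A\lambda^2(w^2+a)\le1-\lambda a/2.\qquad∎$$

*Proof of Theorem 2.* Condition on $\mathcal F_{t-1}$ and omit $t$. Implicit constants depend only on $p$ and $\kappa$. Write $\mathrm{ES}=\mathrm{ES}_p(L)$ and $D=\mathrm{ES}-r\ge\delta\sigma/\kappa$.

Splitting $L$ into its martingale and predictable parts gives $\|L\|_2\lesssim\sigma$. Hence $\mathrm{ES}$, $r$ and $s$ are all $\lesssim\sigma$, and $|\mathbb E[Y_i|\mathcal F_{i-1}]|\lesssim\mu\sigma/n$. Likewise, $(L-z)_+$ and $W$ have variance $\lesssim\sigma^2$. By (1),
$$N:=\mathbb E(L-z)_+-v\ge(1-p)D.$$
Let $E=E^{\mathrm U}$ if $\delta<C_0\mu$, and $E=E^{\mathrm H}$ otherwise. We claim that
$$a:=\mathbb EE-1\gtrsim\delta\qquad\text{and}\qquad\operatorname{var}(E)\lesssim w^2+a^2.$$

*The unhedged case.* Here $w=1$ and $a=N/(r+|z|)$. We have both $N\ge(1-p)(z-r)$ and $N\ge\mathbb EL-pz-(1-p)r$. Thus $a\gtrsim1$ when $|z|$ exceeds a large multiple of $\sigma$. For other $z$, $a\gtrsim D/\sigma\gtrsim\delta$.

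Further, $\operatorname{var}(E)\lesssim\sigma^2/(r+|z|)^2$. This is $\lesssim1$ if $r\ge\mathrm{ES}/2$. If $r<\mathrm{ES}/2$, then $N\gtrsim\sigma$, so it is $\lesssim a^2$.

*The hedged case.* We have $\mathbb EW\ge N-O(\mu\sigma)$. For large $C_0$, this is at least $(1-p)D/2$. Hence $a\gtrsim D/s\gtrsim D/\sigma\gtrsim\delta$. If $r<\mathrm{ES}/2$, then $D\gtrsim\sigma$ and $\operatorname{var}(E)\lesssim\sigma^2/s^2\lesssim a^2$. It remains to treat $r\ge\mathrm{ES}/2$, in which case $s\asymp\sigma$.

First apply Lemma A.1 to $X_i/\sigma$ and $U_i/\sigma^2$, started at $0$, with $\omega\lesssim w$. Taking the expectation of $R_n$ and using (A.1) gives
$$\sup_{x}|\mathbb E(L-x)_+-\mathbb E(\sigma G-x)_+|\lesssim\sigma(w+\mu).$$
By (1), $|\mathrm{ES}-g_p\sigma|\lesssim\sigma(w+\mu)$. Since $\mu\lesssim D/\sigma$, it follows that
$$|s/\sigma-1|\lesssim\bar w:=w+D/\sigma\lesssim1.$$

Now rescale so that $s=1$. Lemma A.1 applies to $Y_i$ and $U_i$ with $\omega\lesssim\eta+|\sigma^2-1|+h\lesssim\bar w$. Thus $\|\max_i|R_i|\|_2\lesssim\bar w$.

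By (A.1) and (4), the quantities in the stopping rule satisfy
$$A_i\ge B(S_0,1)+R_{i-1}-0.4\ge v+R_{i-1}-0.4.$$
Stopping therefore requires $\max_i|R_i|>0.1$, and so $P:=\mathbb P(\nu\le n)\lesssim\bar w^2$.

Next, (A.1) gives
$$W=B(S_0,1)-v+R_n+O(\sqrt h)+\sum_i(\Delta_i-\bar\Delta_i)Y_i,\qquad|\Delta_i-\bar\Delta_i|\le\mathbf 1_{\{\nu\le i\}}.$$
The last sum has second moment $\lesssim P+\mathbb E\sum_{i\ge\nu}Y_i^2$, by splitting it into predictable and martingale parts. Substitute $Y_i^2=h+\xi_i-U_i+U_{i-1}$. Since $\{\nu\le i\}\in\mathcal F_{i-1}$ and $\|\max_i|U_i|\|_4\lesssim h^{3/4}$, we get
$$\mathbb E\sum_{i\ge\nu}Y_i^2\lesssim P+\sqrt P\,(\omega+h^{3/4})\lesssim\bar w^2.$$
Hence $\operatorname{var}(E)\lesssim\bar w^2\lesssim w^2+a^2$, which proves the claim.

*Conclusion.* Lemma A.2 applies conditionally in every period, with a fixed $d\asymp\delta$ and a constant $A$. Choose $j$ with $\lambda=2^{-j}\in(\lambda^*/2,\lambda^*]$. Then $\lambda d\gtrsim\delta^2/(\delta+w^2)$ and $j\lesssim\log(3+w^2/\delta)$. Markov's inequality for the reciprocal of the corresponding product in (3) yields
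$$\mathbb P(M_T<1/\alpha)\le\frac{2j(j+1)}\alpha\exp(-T\lambda d/2).$$
This is at most $\beta$ for the stated $T$. ∎

### A.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We construct pairs $(Q,P)$ of laws of one path. In each pair, $Q$ satisfies Assumption 1 with $\sigma=1$ and $U=0$. The law $P$ satisfies (2) for $r=(1-\delta)\mathrm{ES}_p(Q)$ and $z=\mathrm{VaR}_p(P)$, where risk measures are applied to the law of $L$.

Let the periods be iid. Under either law, let the bank report $(r,z)$ and disclose the model $P$. The data-processing inequality gives
$$T\,\mathrm{KL}(Q\|P)\ge\mathrm{kl}(1/2,\alpha)\ge\tfrac12\log\frac1{4\alpha}.$$
In (a)–(c) we take $Q=Q_n$, the law of $n$ iid $\mathrm N(0,1/n)$ increments.

(a) Let $P$ have iid $\mathrm N(0,(1-\delta)^2/n)$ increments. Then $\mathrm{KL}(Q\|P)\lesssim n\delta^2$.

(b) Let $P$ produce the zero path with probability $\epsilon=\delta g_p/(g_p-q_p)$, and follow $Q$ otherwise. Evaluating (1) at $q_p>0$ gives $\mathrm{ES}_p(P)\le g_p-\epsilon(g_p-q_p)=r$. For small $\delta_0$, we have $\mathrm{KL}(Q\|P)=-\log(1-\epsilon)\lesssim\delta$.

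(c) If $\delta\le\mu/2$, let $P$ have iid $\mathrm N(-\delta g_p/n,1/n)$ increments. The drift condition holds because $\delta\le\mu(1-\delta)$. Here $\mathrm{KL}(Q\|P)=\delta^2g_p^2/2$.

(d) Let $Q^\pm$ have iid $\mathrm N(0,(1\pm\eta/2)/n)$ increments. For $0\le\epsilon\le1/4$, put
$$Q=\tfrac12(Q^++Q^-),\qquad P=(\tfrac12-\epsilon)Q^++(\tfrac12+\epsilon)Q^-.$$
Then $\mathrm{KL}(Q\|P)\le4\epsilon^2$. The strike $\mathrm{VaR}_p(Q)$ is bounded, so for this strike $\partial_\tau B(0,\tau)\gtrsim1$ on $[1/2,3/2]$. By (1), $\mathrm{ES}_p(Q)-\mathrm{ES}_p(P)\gtrsim\epsilon\eta$. If $\delta/\eta$ is below a small constant, we may take $\epsilon\asymp\delta/\eta$ and obtain $\mathrm{KL}(Q\|P)\lesssim\delta^2/\eta^2$. Otherwise $\eta^2/\delta^2\lesssim1/\delta$, and (b) covers this term.

The largest of the resulting lower bounds is comparable to their sum. ∎

We use repeatedly the following consequence of Jensen's inequality: if $\mathbb E^PE\le1$, then $\mathbb E^Q[\log E]\le\mathrm{KL}(Q\|P)$.

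*Proof of Theorem 4.* For $u\in(0,1)$, let $Q^{(u)}$ have density $u/p'$ on $\{L\le r\}$ and $(1-u)/(1-p')$ on $\{L>r\}$ with respect to $Q$. Fix $\epsilon\in(0,1-p)$. Draw $X$ from $Q^{(p+\epsilon)}$, and independently draw iid Bernoulli$(\epsilon/n)$ variables $\chi_i$. Put
$$\tilde X_i=X_i-\frac n\epsilon\chi_i\,\mathbb E[X_i|X_1,\dots,X_{i-1}].$$
These are martingale differences in the filtration of $(X,\chi)$, and hence in their own filtration. Their law satisfies $P_\epsilon\ge(1-\epsilon)Q^{(p+\epsilon)}$. Consequently, $P_\epsilon(L\le r)\ge(1-\epsilon)(p+\epsilon)\ge p$, and iid periods with law $P_\epsilon$ satisfy the null.

As $\epsilon\downarrow0$, $P_\epsilon\to Q^{(p)}$ in total variation. Thus any level-$\alpha$ test also has level $\alpha$ under iid $Q^{(p)}$. The likelihood ratio of iid $Q$ to iid $Q^{(p)}$ is an increasing function of the number of exceedances. By the Neyman–Pearson lemma, no test is more powerful than the binomial test. That test is valid, because under the null the count is stochastically dominated by a Binomial$(T,1-p)$ variable.

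Finally, every e-power is at most
$$\mathrm{KL}(Q\|P_\epsilon)\le\mathrm{kl}(p',p+\epsilon)-\log(1-\epsilon)\longrightarrow\mathrm{kl}(p',p).$$
The variable $\mathrm dQ/\mathrm dQ^{(p)}$ attains this value. It is a function of $\mathbf 1_{\{L>r\}}$ and has mean at most one whenever $\mathrm{VaR}_p(L)\le r$. ∎

### A.3 Proofs of Theorems 5 and 6

From now on, $S_i=X_1+\dots+X_i$. Summing the increments in blocks shows that $I_n^\rho\le I_{kn}^\rho$. For an upper bound on $I^\rho$, it therefore suffices to treat the multiples of any fixed $k$.

**Lemma A.3.** *Let $\ell$ and $\ell_0$ be Lipschitz functions with slopes in $[0,b]$, where $\ell_0$ is convex. Put $u(x,\tau)=\mathbb E\ell(x+\sqrt\tau G)$. Suppose that $K_0,K_1\ge0$ satisfy $|\ell-\ell_0|\le K_0$ and*
$$u(x,\tau)-\inf_y\{\ell_0(y)-u'(x,\tau)(y-x)\}\le K_1\qquad\text{for all }x\in\mathbb R,\ \tau\in(0,1].$$
*Let $\int\ell\,\mathrm dF\le\mathbb E\ell(G)-d$ with $d>0$, and let $K=K_0+K_1+2\epsilon$ with $\epsilon>0$. Then some e-variable for $\mathcal P_n(F)$ has e-power at least $\log(1+d/K)-C/\sqrt n$ under $Q_n$, where $C$ depends only on $b$ and $\epsilon$.*

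*Proof.* Write $u_i=u(\cdot,1-i/n)$ and $\bar\ell=\mathbb E\ell(G)$. Put $\Delta_i=u_{i-1}'(S_{i-1})$. Under $Q_n$, the process
$$R_i=u_i(S_i)-\bar\ell-\sum_{j\le i}\Delta_jX_j$$
is a martingale, and so is $u_i'(S_i)$.

Let $f$ be Lipschitz and $X\sim\mathrm N(0,1/n)$, and let $c_k$ be the orthonormal Hermite coefficients of $f(X)$. A standard refinement of the Gaussian Poincaré inequality reads
$$\operatorname{var}\big(f(X)-X\,\mathbb Ef'(X)\big)=\sum_{k\ge2}c_k^2\le\frac12\sum_{k\ge2}kc_k^2=\frac{\operatorname{var}f'(X)}{2n}.$$
Apply it conditionally to $f=u_i(S_{i-1}+\cdot)$ and sum over $i$. This gives
$$\mathbb ER_n^2\le\frac{\operatorname{var}\ell'(G)}{2n}\le\frac{b^2}{8n}.\tag{A.3}$$

Now apply Lemma 1 to $\ell_0$ at the level $\bar\ell-K_1-\epsilon$. By assumption, $A_i\ge\bar\ell+R_{i-1}-K_1$. In particular, $\ell_0(0)\ge A_1\ge\bar\ell-K_1$. Hence, on every path,
$$V:=\ell(L)-\sum_i\bar\Delta_iX_i-\bar\ell\ge-K+\epsilon.$$
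Doob's inequality gives $Q_n(\nu\le n)\le\mathbb ER_n^2/\epsilon^2$. Since $V=R_n+\sum_i(\Delta_i-\bar\Delta_i)X_i$, it follows that
$$\|V\|_2\le(1+b/\epsilon)\,b/\sqrt{8n}.$$

Under any law in $\mathcal P_n(F)$, the mean of $V$ is at most $-d$. So $E=(K+d+V)/K$ is an e-variable. The logarithm is $1/\epsilon$-Lipschitz on $[\epsilon,\infty)$, and therefore the e-power of $E$ is at least $\log(1+d/K)-\|V\|_2/\epsilon$. ∎

*Proof of Theorem 5.* (i) Let $F$ have mean zero, with $\rho(F)\le\rho(\Phi)-\delta$. The functional $\rho$ has a subgradient $Y$ at $G$. Monotonicity and the Lipschitz bound give $0\le Y\le b$. Take $X\sim F$ comonotone with $Y$. By the Hardy–Littlewood inequality,
$$\delta\le\mathbb E[Y(G-X)]\le\int_0^1\mathrm{VaR}_u(Y)\big(\Phi^{-1}(u)-\mathrm{VaR}_u(F)\big)\,\mathrm du.$$
Write $\mathrm{VaR}_u(Y)=\int_0^b\mathbf 1_{\{\mathrm{VaR}_u(Y)>y\}}\mathrm dy$. It follows that, for some $u_0$,
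$$\int_{u_0}^1\big(\Phi^{-1}(u)-\mathrm{VaR}_u(F)\big)\,\mathrm du\ge\delta/b.$$
Both means are zero, so $u_0\in(0,1)$. For $z=\mathrm{VaR}_{u_0}(F)$, we conclude that
$$\mathbb E(G-z)_+-\mathbb E(X-z)_+\ge\delta/b.$$
By (A.1), Lemma A.3 applies to $\ell=\ell_0=(\cdot-z)_+$ with $K_0=0$, $K_1=1/\sqrt{2\pi}$ and $d=\delta/b$. Its bound is uniform in $F$. Let $n\to\infty$ and then $\epsilon\downarrow0$.

(ii) The formula for VaR follows from the proof of Theorem 4 with $r=q_p-\delta$, taking for $F$ the law of $L$ under $P_\epsilon$. The lower bound for ES is part (i).

For the upper bound, fix a large $k$, let $k$ divide $n$, and put $A=\{|S_{n/k}-q_p|\le1/k\}$. The probability $Q_n(A)$ is positive and does not depend on $n$. Obtain $P$ from $Q_n$ as follows: on $A$, with probability $\theta$, set all increments after step $n/k$ to zero. Then $P$ is a martingale law and
$$\mathrm{KL}(Q_n\|P)\le-Q_n(A)\log(1-\theta).$$
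For the strike $q_p$, the function $B(x,1-1/k)-(x-q_p)_+$ is $1$-Lipschitz. When $|x-q_p|\le1/k$, it is therefore at least $c_k=\sqrt{(1-1/k)/(2\pi)}-1/k$. By (1),
$$\mathrm{ES}_p(P)\le g_p-\theta\,Q_n(A)\,c_k/(1-p).$$
Choose $\theta$ so that the right side equals $g_p-\delta$. Then $\limsup_{\delta\downarrow0}I^{\mathrm{ES}_p}(\delta)/\delta\le(1-p)/c_k$. Let $k\to\infty$. ∎

*Proof of Theorem 6, fast case.* Suppose that $m$ has a density $\gamma$ with values in $[\gamma_0,\gamma_1]$. If $\gamma_0=\gamma_1$, then $\rho_m$ is the mean, no $F$ is admissible, and $I^{\rho_m}=\infty$. So let $\gamma_0<\gamma_1$. Constants below depend only on $m$.

Put $\bar\gamma=(\gamma_0+\gamma_1)/2$ and $c=(\gamma_1-\gamma_0)/4$. Choose $\epsilon_0\in(0,1/4)$ such that $\gamma\le\bar\gamma-c$ on $(0,2\epsilon_0)$ and $\gamma\ge\bar\gamma+c$ on $(1-2\epsilon_0,1)$.

Let $F$ have mean zero, with $\rho_m(F)\le\rho_m(\Phi)-\delta$. If $|F(x)-\Phi(x)|>\epsilon_0$ for some $x$, then the likelihood ratio of $\mathbf 1_{\{L\le x\}}$ has e-power at least $2\epsilon_0^2$, by Pinsker's inequality.

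Otherwise, $|\mathrm{VaR}_u(F)|\le\Phi^{-1}(1-\epsilon_0)$ on $[2\epsilon_0,1-2\epsilon_0]$. Since quantiles are increasing,
$$(\gamma(u)-\bar\gamma)\mathrm{VaR}_u(F)\ge c|\mathrm{VaR}_u(F)|-C\qquad\text{for all }u.$$
The left side integrates to $\rho_m(F)\le\rho_m(\Phi)$. Thus $\int|x|\,\mathrm dF\lesssim1$.

Let $\Lambda$ be the distribution function of $m$, and put $\ell_0(x)=\max\{\gamma_0x,\gamma_1x\}$. Define $\ell$ by $\ell(0)=0$ and
$$\ell'(x)=\frac{\Lambda(F(x))-\Lambda(\Phi(x))}{F(x)-\Phi(x)}\in[\gamma_0,\gamma_1],$$
with $\ell'=\ell_0'$ where $F=\Phi$. Then
$$\mathbb E\ell(G)-\int\ell\,\mathrm dF=\int\big(\Lambda(F(x))-\Lambda(\Phi(x))\big)\,\mathrm dx=\rho_m(\Phi)-\rho_m(F)\ge\delta.$$

Put $\psi=\ell-\ell_0$. The endpoint conditions on $\gamma$ give $|\psi'(x)|\lesssim2-F(x)-\Phi(x)$ for $x>0$ and $|\psi'(x)|\lesssim F(x)+\Phi(x)$ for $x<0$. By the bound on the first moment and Markov's inequality, $|\psi(x)|$ and $|x\psi'(x)|$ are both $\lesssim1$.

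Since $u'\in[\gamma_0,\gamma_1]$, the infimum in Lemma A.3 equals $xu'(x,\tau)$. With $Z=x+\sqrt\tau G$,
$$u(x,\tau)-xu'(x,\tau)=\mathbb E\big[\psi(Z)-Z\psi'(Z)+\sqrt\tau G\,\ell'(Z)\big]\lesssim1.$$
So Lemma A.3 applies with $d=\delta$ and with constants independent of $F$. We conclude that
$$I^{\rho_m}(\delta)\ge\min\{2\epsilon_0^2,\ \log(1+\delta/C)\}.\qquad∎$$

*Proof of Theorem 6, slow case.* *Step 1: the price of a rare jump.* Let $Y$ be integrable with a continuous quantile function. Let $J_\epsilon\ge0$ have a fixed mean $c$, with $\pi_\epsilon=\mathbb P(J_\epsilon\ne0)\to0$ as $\epsilon\downarrow0$. We claim that
$$\rho_m(Y+J_\epsilon)\to\rho_m(Y)+\gamma_1c,\qquad\rho_m(Y-J_\epsilon)\to\rho_m(Y)-\gamma_0c.\tag{A.4}$$
The function $\mathrm{VaR}_u(Y+J_\epsilon)-\mathrm{VaR}_u(Y)$ is non-negative and has Lebesgue integral $c$. It is at most $\mathrm{VaR}_{u+\pi_\epsilon}(Y)-\mathrm{VaR}_u(Y)$ for $u<1-\pi_\epsilon$. By dominated convergence, its integral over $(0,u_0]$ tends to zero for each $u_0<1$, under both $m$ and Lebesgue measure. Its mass therefore concentrates near $1$, where $\gamma\to\gamma_1$. This proves the first limit, and the second is symmetric.

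*Step 2: a profitable drift.* At least one of the inequalities $m(\mathrm du)\le\gamma_1\,\mathrm du$ and $m(\mathrm du)\ge\gamma_0\,\mathrm du$ fails. Suppose that the first does. Then some continuous, compactly supported $\psi:\mathbb R\to[0,\infty)$ satisfies
$$\int\psi(\Phi^{-1}(u))\,m(\mathrm du)>\gamma_1\mathbb E\psi(G).$$
Let $n=kN$, let $X\sim Q_n$, and put $S=S_{n-N}$. The law of $(S,L)$ depends only on $k$. As $k\to\infty$, the function $\psi_k(x)=\mathbb E[\psi(S)|L=x]$ converges boundedly to $\psi(x)$. We can thus fix $k\ge2$ such that
$$d:=\int\psi_k(\Phi^{-1}(u))\,m(\mathrm du)-\gamma_1\mathbb E\psi(S)>0.$$

The distribution function of $L-\theta\psi(S)$ is $\mathbb E\Phi(\sqrt k(x-S+\theta\psi(S)))$. It is continuously differentiable in $(x,\theta)$ and has a positive derivative in $x$. By the implicit function theorem, its $u$-quantile has derivative $-\psi_k(\Phi^{-1}(u))$ at $\theta=0$. The difference quotients are bounded by $\sup\psi$. Dominated convergence now gives
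$$\rho_m(L-\theta\psi(S))+\gamma_1\theta\,\mathbb E\psi(S)=\rho_m(\Phi)-\theta d+o(\theta).\tag{A.5}$$

*Step 3: hiding the drift.* Let $\chi_i$ be iid Bernoulli$(\epsilon)$ variables independent of $X$. Replace each of the last $N$ increments by
$$X_i+\frac{\theta\psi(S)}N\Big(\frac{\chi_i}\epsilon-1\Big).$$
The resulting law $P$ is a martingale law. It dominates $(1-\epsilon)^N$ times the law obtained when all $\chi_i=0$. Hence
$$\mathrm{KL}(Q_n\|P)\le\tfrac12k\theta^2\,\mathbb E\psi(S)^2-N\log(1-\epsilon).$$
The total loss is $L-\theta\psi(S)+J_\epsilon$, where $J_\epsilon\ge0$ has mean $\theta\,\mathbb E\psi(S)$ and $\mathbb P(J_\epsilon\ne0)\le N\epsilon$.

Take $\theta=2\delta/d$. For $\delta$ below a threshold that does not depend on $N$, the right side of (A.5) is less than $\rho_m(\Phi)-\delta$. By (A.4), the law of the total loss is then an admissible report for all small $\epsilon$. Letting $\epsilon\downarrow0$ gives
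$$I_{kN}^{\rho_m}(\delta)\le2k\delta^2\,\mathbb E\psi(S)^2/d^2\qquad\text{for every }N,$$
so $\rho_m$ is slow.

If the second inequality fails, choose $\psi$ with $\int\psi(\Phi^{-1}(u))\,m(\mathrm du)<\gamma_0\mathbb E\psi(G)$. Then repeat Steps 2 and 3 with $-\theta$ in place of $\theta$, using the second limit in (A.4). ∎
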